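# When Is Partitioned MGDA Fast? A Sharp Dichotomy for Refined Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

RP-MGDA splits the variables of a multi-objective problem into blocks and runs the Multiple Gradient Descent Algorithm (MGDA) in each block. Its partitioning rules were designed to control where the algorithm stops. We ask what the partition does to its speed, when each objective is smooth and strongly convex in its own variables. For partitions into connected blocks we give a complete answer. The worst-case rate is linear if and only if the objective–block graph is a forest and every objective depends on the whole of each block it meets. Otherwise, getting within $\varepsilon$ of the limit can take $\Omega(\varepsilon^{-2})$ iterations. In the linear case, with $m$ objectives and condition number $\kappa$, each digit of accuracy asymptotically costs $O(m\kappa)$ iterations. This is optimal for the method on every bounded-degree tree of pairwise objectives, even when the tree has logarithmic depth and all blocks are updated in parallel.

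## 1 Introduction

In multi-task and federated learning, several objectives share some parameters and keep others private. MGDA (Mukai, 1980; Fliege & Svaiter, 2000; Désidéri, 2012) is attractive here because no objective increases along its path. It converges linearly when all objectives are strongly convex in all variables (Fliege et al., 2019). An objective that ignores even one variable violates this hypothesis.

The paper *Refined Partitioning Boosts MGDA*, cited below as [RP], shows that MGDA can then stop at dominated points. Its remedy, RP-MGDA, merges variables that lie on cycles of the dependency structure and treats the resulting blocks separately. The analysis in [RP] concerns the points at which this method terminates.

We ask a different question: **which partitions give back the linear rate?** Each block chooses its own weights on the objectives and changes them at every step. The iteration is therefore not a gradient method for a fixed weighted sum, and the usual contraction argument does not apply.

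Our contributions are the following.

- In §4.1, we classify the partitions into connected blocks that guarantee a linear rate. If any of them does, the refined partition does.
- In §4.2, we prove a global last-iterate linear rate for RP-MGDA, with a Pareto optimal limit. No nondegeneracy of the weights is assumed.
- In §4.3, we show that the rate is tight. In particular, the method loses a factor $m$ that has no counterpart for MGDA on dense problems.
- In §4.4, we show that a single cycle removes every polynomial rate for the iterates, and that blocks which are too large are slow even when $\kappa=1$.

## 2 Background

### 2.1 Multi-Objective Optimization with Variable Structure

Let $\mathbf w=(x_1,\dots,x_n)$, where each variable $x_v$ is a vector of any finite dimension. A *dependency structure* is a family of nonempty sets $V_1,\dots,V_m$ that covers the variables.

**Assumption 1.** Each $f_i$ depends only on the variables in $V_i$. As a function of these, it is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

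A point is *Pareto optimal* if no objective can be decreased without increasing another. It is *Pareto stationary* if a convex combination of the gradients vanishes.

### 2.2 Partitions

Fix a partition of the variables into blocks $\mathbf w_j$. Let $S_i$ be the set of blocks that meet $V_i$, and put $I_j=\{i:j\in S_i\}$. The bipartite graph $G$ joins objective $i$ to the blocks in $S_i$.

**Definition 1.** The partition is *acyclic* if $G$ is a forest. It is *full* if every $V_i$ is a union of blocks. A block is *connected* if, however it is split into two nonempty parts, some $V_i$ meets both parts.

The *refined partition* of [RP] starts from single variables and repeatedly merges the blocks on a cycle of $G$. Its Rule (I) handles cycles with two objectives, and Rule (II) handles longer ones. The result is acyclic and has connected blocks.

### 2.3 Partitioned MGDA

For a step size $0<\eta\le 1/L$, all blocks are updated in parallel:

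$$
\mathbf w_j^{t+1}=\mathbf w_j^t-\eta\,\mathbf d_j(\mathbf w^t),\qquad
\mathbf d_j(\mathbf w)=\operatorname{argmin}\big\{\|\mathbf g\|:\mathbf g\in\operatorname{conv}\{\nabla_jf_i(\mathbf w):i\in I_j\}\big\}. \tag{1}
$$

One block gives MGDA, and the refined partition gives RP-MGDA. We write $\mathbf d^t=\mathbf d(\mathbf w^t)$ and $\Delta=\max_i(f_i(\mathbf w^0)-\min f_i)$.

The map $\mathbf d$ is continuous (Fliege & Svaiter, 2000). The projection inequality gives

$$
\langle\nabla_jf_i(\mathbf w),\mathbf d_j(\mathbf w)\rangle\ge\|\mathbf d_j(\mathbf w)\|^2\qquad(i\in I_j). \tag{2}
$$

Together with smoothness, this yields the standard descent inequality

$$
f_i(\mathbf w^t)-f_i(\mathbf w^{t+1})\ge\frac\eta2\sum_{j\in S_i}\langle\nabla_jf_i(\mathbf w^t),\mathbf d_j^t\rangle\ge\frac\eta2\sum_{j\in S_i}\|\mathbf d_j^t\|^2. \tag{3}
$$

Summing over $i$ and $t$ gives, for any partition and without convexity,

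$$
\min_{t<T}\|\mathbf d^t\|^2\le \frac{2m\Delta}{\eta T}. \tag{4}
$$

## 3 Limitations of Existing Rates

### 3.1 Related Works

The closest works are [RP] and Hu & Yu (2025). The first proves that RP-MGDA terminates only at Pareto stationary points, and proves Pareto optimality for a personalized federated structure. The second develops refined Pareto stationarity, a condition between Pareto optimality and Pareto stationarity, together with partitioned descent methods. The role of cycles in determining the stopping points is due to these works. To our knowledge, the rates available for RP-MGDA are sublinear, of the type (4).

For a single block, Fliege et al. (2019) and Tanabe et al. (2023) prove linear rates under joint strong convexity or a multi-objective Polyak–Łojasiewicz condition. For several blocks, Santa Cruz Calderón et al. (2026) obtain $O(\varepsilon^{-2})$ stationarity complexity under Lipschitz gradients, using occasional joint steps. Tran & Vicente (2026) analyze stochastic block updates for a fixed weighted sum. None of these results gives a linear rate for (1) under Assumption 1.

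### 3.2 The Problem with Speed

**An illustrative example.** Consider the following chain with scalar variables and $\mu=L=1$:

$$
f_1=\tfrac12x_1^2,\qquad f_k=\tfrac12(x_{k-1}-1)^2+\tfrac12x_k^2\quad(2\le k\le m). \tag{5}
$$

**Proposition 1.** *For $0<\varepsilon<1/2$, there is a starting point in $[0,1]^m$ from which every accumulation point of MGDA on (5) is Pareto optimal, yet MGDA needs at least $(2\varepsilon)^{2-2^m}/(4\eta)$ iterations to come within $\varepsilon$ of the Pareto set.*

The proof is in Appendix A.4. It uses repeated squaring, a device familiar from error bounds for semidefinite systems (Sturm, 2000). The example shows that MGDA can be extremely slow even on runs that avoid the dominated limits identified in [RP].

## 4 Convergence Rates under Refined Partitioning

### 4.1 Which Partitions Are Fast?

Fix a structure, a partition and $\mu,L,\eta$. For one run of (1), consider the first time after which all iterates are within $\varepsilon$ of their limit $\mathbf w^\infty$. This time is infinite if there is no limit. Let $N(\varepsilon)$ be its supremum over all dimensions, all objectives satisfying Assumption 1, and all starting points with $\Delta\le1$.

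**Theorem 1** (Dichotomy). *Suppose that the blocks are connected and $L\ge11\mu$. If the partition is full and acyclic, then $N(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$. Otherwise $N(\varepsilon)=\Omega(\varepsilon^{-2})$.*

Theorem 1 follows from Theorems 2, 4(a) and 5 below. Our lower bounds take $\mu=1$ and have $\Delta$ bounded independently of $\varepsilon$. This loses no generality. Replacing $(f_i,\eta)$ by $(cf_i,\eta/c)$ preserves the iterates. Replacing $(f_i,\mathbf w^0)$ by $(c^2f_i(\cdot/c),c\mathbf w^0)$ multiplies the iterates by $c$ and $\Delta$ by $c^2$.

**Remark 1** (The refined partition is fast whenever any partition is). The refined partition refines every acyclic partition $Q$. Indeed, suppose the current blocks refine $Q$, and a cycle passes through different blocks of $Q$. Then the graph of $Q$ has an objective with two neighbours that are also joined by a walk avoiding it, which is impossible in a forest. So every merge stays inside a block of $Q$. Since a refinement of a full partition is full, the refined partition is full and acyclic as soon as some partition is.

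### 4.2 Linear Convergence on Forests

Let $D\le m$ be the largest number of objectives on a path of $G$, and put

$$
\tau=\frac{m}{\eta\mu}.
$$

For $\eta=1/L$, this is $m\kappa$.

**Theorem 2.** *Let Assumption 1 hold, and let the partition be full and acyclic. For every $t\ge0$,*

$$
\eta\|\mathbf d^t\|^2\le 2m^2\Delta\,\big(8(t+1)^2\big)^{D-1}\Big(1-\frac{\eta\mu}4\Big)^{\lfloor t/m\rfloor}. \tag{6}
$$

*The iterates converge to a Pareto optimal point $\mathbf w^\infty$ with $f_i(\mathbf w^\infty)\le f_i(\mathbf w^0)$ for all $i$, and*

$$
\|\mathbf w^t-\mathbf w^\infty\|\le(30m\tau)^D\sqrt{\eta\Delta}\;e^{-t/(16\tau)}. \tag{7}
$$

The proof is in Appendix A.1. A counting argument on the forest shows that, in every step, some objective makes a fixed fraction of its remaining progress. This alone is insufficient, because it could be the same objective each time. We therefore remove the blocks of a nearly finished objective from the analysis and apply the argument to the rest. Acyclicity then controls the errors caused by these removals.

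**Remark 2** (Other directions). The proof uses only two properties of the update direction $\mathbf v_j$. These are $\langle\nabla_jf_i,\mathbf v_j\rangle\ge\|\mathbf v_j\|^2$ for $i\in I_j$, and $\|\mathbf v_j\|^2\ge\alpha\|\mathbf d_j\|^2$ for a fixed $\alpha\in(0,1]$. For any such rule, (7) holds with $\alpha\mu$ in place of $\mu$. This includes step sizes in $[\sqrt\alpha\,\eta,\eta]$ that vary across blocks and time.

### 4.3 Is the Factor $m$ Necessary?

Since all blocks move at once, one might expect the rate to depend at most on the depth of the forest. It depends on the size instead.

Given a tree, put a scalar variable on each vertex. On each edge, put an objective that depends on its two endpoints. The refined partition then consists of single variables, and it is full and acyclic.

**Theorem 3.** *Let $\mu=1$, $L\ge1000b^2$ and $0<\eta\le1/L$, where $b$ is a positive integer.*

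*(a) Take any rooted tree with $m\ge1$ edges and at most $b$ children per vertex. There are objectives satisfying Assumption 1 whose only Pareto optimal point is $\mathbf 0$, and a starting point with $\Delta\le4000b^2$, for which RP-MGDA satisfies*

$$
\|\mathbf w^t\|\ge(208b)^{-120t/\tau}\qquad\text{for all }t\ge0 .
$$

*(b) On a path with $m=2k$ edges there is such a problem, with $\Delta\le4000$, on which $\|\mathbf w^t\|<\varepsilon\le1$ requires*

$$
t\ge\frac{k\,\big(k\log2+\log(1/\varepsilon)\big)}{641\,\eta}.
$$

Thus the worst-case asymptotic cost of reducing the error by a factor $e$ lies between $\tau/(120\log(208b))$ and $16\tau$. Part (b) shows that an initial delay of order $D\tau$, which (7) allows up to a logarithm, also occurs.

The proof is in Appendix A.2. The objectives make each variable wait for its neighbours, so that progress must follow a depth-first tour of the entire tree.

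### 4.4 Partitions That Are Too Fine or Too Coarse

**Theorem 4** (Too fine). *Suppose the partition is full and $G$ has a cycle. Let $\mu=1$, $L\ge11$ and $0<\eta\le1/L$.*

*(a) For every integer $p\ge2$, there are objectives satisfying Assumption 1 with common minimizer $\mathbf 0$, and a run with $\|\mathbf w^t\|=\Theta(t^{-1/(p-1)})$.*

*(b) For every $0<\varepsilon\le1/12$, there are quadratic objectives satisfying Assumption 1, and a run with $\Delta\le n$, such that $\|\mathbf d^t\|\ge\varepsilon$ for all $t\le1/(64\eta\varepsilon^2)$.*

By (b), once there is a cycle, strong convexity does not improve the order of the nonconvex bound (4).

**Theorem 5** (Too coarse). *Suppose some $V_i$ meets a connected block without containing it. For $0<\varepsilon<1/2$, there are quadratic objectives satisfying Assumption 1 with $\mu=L=1$, and a starting point with $\Delta\le2n$, such that for any $0<\eta\le1$ the run needs at least $1/(16\eta\varepsilon^2)$ iterations to come within $\varepsilon$ of any of its accumulation points.*

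The proofs are in Appendices A.3 and A.4.

## 5 Examples

We apply the theorems to the kinds of structure studied in [RP], taking $\mu=1$, $\eta=1/L$ and $\Delta=O(1)$.

### 5.1 Chains

RP-MGDA reaches accuracy $\varepsilon$ in

$$
O\big(m\kappa\log(1/\varepsilon)+m^2\kappa\log(m\kappa)\big)
$$

iterations. For $\kappa\ge1000$, Theorem 3(b) gives the lower bound $\Omega(m\kappa\log(1/\varepsilon)+m^2\kappa)$. In contrast, Proposition 1 shows that MGDA can need a number of iterations doubly exponential in $m$, even at constant accuracy.

### 5.2 Personalized Federated Learning

Client $i$ has an objective $f_i(\mathbf x,\mathbf z_i)$, with $\mathbf x$ shared and $\mathbf z_i$ private. Here $D\le2$, so $O(m\kappa\log(m\kappa/\varepsilon))$ iterations suffice. For $\kappa\ge1000m^2$, Theorem 3(a) shows that a digit of accuracy can cost $\Omega(m\kappa/\log m)$ iterations.

### 5.3 A Loop

For $f_1(x,y)$, $f_2(y,z)$, $f_3(z,x)$, every possible block is connected. The partition into single variables has a cycle, and no other partition is full. Hence, for $\kappa\ge11$, no partition guarantees a linear rate.

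## 6 Conclusions and Discussion

The cycles that govern where partitioned MGDA stops also govern its speed. Among partitions into connected blocks, a linear rate is guaranteed exactly for the full acyclic ones. On bounded-degree trees of pairwise objectives, the worst-case cost per digit is $\Theta(m\kappa)$.

Our lower bounds concern iteration (1), not all first-order methods. We leave open the factor $\log b$ for trees of large degree, the logarithm in the initial delay, and the classification of partitions with disconnected blocks.

## A Appendix

### A.1 Proof of Theorem 2

Throughout this subsection the partition is full and acyclic. In particular, $f_i$ is $\mu$-strongly convex in the blocks $S_i$ jointly.

**Lemma 1.** *Let $A$ be a nonempty set of blocks, and let $\mathbf w,\mathbf w'$ agree outside $A$. Put $\mathbf e=\mathbf w-\mathbf w'$. There is an objective $i$ with $S_i\cap A\ne\emptyset$ and*

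$$
f_i(\mathbf w)-f_i(\mathbf w')\le\sum_{j\in S_i\cap A}\Big(\langle\mathbf d_j(\mathbf w),\mathbf e_j\rangle-\frac\mu2\|\mathbf e_j\|^2\Big)\le\frac1{2\mu}\sum_{j\in S_i\cap A}\|\mathbf d_j(\mathbf w)\|^2 .
$$

*In particular, $\mathbf d(\mathbf w)=\mathbf 0$ implies that $\mathbf w$ is Pareto optimal.*

*Proof.* Say that $j\in A$ *excludes* $i\in I_j$ if $\langle\nabla_jf_i(\mathbf w),\mathbf e_j\rangle>\langle\mathbf d_j(\mathbf w),\mathbf e_j\rangle$. Since $\mathbf d_j$ is a convex combination of these gradients, $j$ excludes at most $|I_j|-1$ objectives.

Let $I=\bigcup_{j\in A}I_j$. The subgraph of $G$ on $A\cup I$ is a forest with $\sum_{j\in A}|I_j|$ edges. Therefore

$$
\sum_{j\in A}(|I_j|-1)\le|I|-1,
$$

and some $i\in I$ is not excluded. Strong convexity of this $f_i$ gives the first inequality. Maximizing over each $\mathbf e_j$ gives the second.

If $\mathbf d(\mathbf w)=\mathbf 0$ and $\mathbf w'\ne\mathbf w$, let $A$ consist of the blocks where the two points differ. The first inequality gives $f_i(\mathbf w)<f_i(\mathbf w')$, so $\mathbf w'$ does not dominate $\mathbf w$. $\square$

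Fix a horizon $T\ge1$. For $0\le t\le T$ and a set of blocks $A$, define

$$
E_j(t)=\eta\sum_{s=t}^{T-1}\|\mathbf d_j^s\|^2,\qquad
\rho_i(t,A)=\sum_{j\in S_i\setminus A}E_j(t),
$$

$$
\delta_i(t,A)=\eta\sum_{s=t}^{T-1}\ \sum_{j\in S_i\cap A}\langle\nabla_jf_i(\mathbf w^s),\mathbf d_j^s\rangle .
$$

By (2), $\delta_i(t,A)$ does not increase when $t$ increases or $A$ shrinks. By (2) and (3),

$$
\sum_{j\in S_i\cap A}E_j(t)\le\delta_i(t,A)\le2\Delta. \tag{8}
$$

**Lemma 2.** *For $t<T$ and $A\ne\emptyset$, there is an objective $i$ with $S_i\cap A\ne\emptyset$ and*

$$
\delta_i(t,A)\le\frac2\mu\sum_{j\in S_i\cap A}\|\mathbf d_j^t\|^2+4T^2\rho_i(t,A).
$$

*Proof.* For $t\le s\le T$, let $\tilde{\mathbf w}^s$ agree with $\mathbf w^s$ on $A$ and with $\mathbf w^t$ elsewhere. Choose $i$ by applying Lemma 1 to $\mathbf w^t$ and $\tilde{\mathbf w}^T$.

Let $\mathbf v^s$ equal $\mathbf d^s$ on $S_i\cap A$ and zero elsewhere. Put $p^s=\langle\nabla f_i(\mathbf w^s),\mathbf v^s\rangle$, so that $p^s\ge\|\mathbf v^s\|^2$ by (2). By Cauchy–Schwarz, the restrictions of $\mathbf w^s$ and $\tilde{\mathbf w}^s$ to $S_i$ are at distance at most $r=\sqrt{\eta T\rho_i(t,A)}$. Smoothness gives

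$$
f_i(\tilde{\mathbf w}^s)-f_i(\tilde{\mathbf w}^{s+1})
\ge\eta\Big(p^s-Lr\|\mathbf v^s\|-\tfrac12\|\mathbf v^s\|^2\Big)
\ge\eta\Big(\tfrac14p^s-L^2r^2\Big),
$$

where we used $Lr\|\mathbf v^s\|\le\frac14\|\mathbf v^s\|^2+L^2r^2$. Summing over $s$ and using $\eta L\le1$, we obtain

$$
\tfrac14\delta_i(t,A)-T^2\rho_i(t,A)\le f_i(\mathbf w^t)-f_i(\tilde{\mathbf w}^T)\le\frac{\|\mathbf v^t\|^2}{2\mu}.\qquad\square
$$

*Proof of Theorem 2.* Put

$$
K=8T^2,\qquad k=\lfloor(T-1)/m\rfloor,\qquad\theta=2\Delta(1-\eta\mu/4)^k .
$$

We run a bookkeeping procedure, which does not affect the algorithm. Initially $A$ contains all blocks. At each time $t=0,\dots,T-1$, as long as some objective $i$ satisfies

$$
S_i\cap A\ne\emptyset\quad\text{and}\quad\delta_i(t,A)\le\theta+K\rho_i(t,A), \tag{9}
$$

we *retire* one such objective. This means that we record $t_i=t$ and $F_i=S_i\cap A$, and delete $F_i$ from $A$. Each objective retires at most once, and the sets $F_i$ are disjoint.

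**Step 1: $A$ becomes empty.** Suppose $A\ne\emptyset$ after the retirements at time $t$. The objective $i$ supplied by Lemma 2 violates the inequality in (9). Hence $\delta_i(t,A)>\theta$ and $4T^2\rho_i(t,A)\le\delta_i(t,A)/2$. Lemma 2 and (2) now give

$$
\delta_i(t+1,A)\le\delta_i(t,A)-\eta\sum_{j\in S_i\cap A}\|\mathbf d_j^t\|^2\le(1-\eta\mu/4)\,\delta_i(t,A).
$$

Charge time $t$ to $i$. Along the procedure, $\delta_i$ starts at most at $2\Delta$ and never increases. After $k$ charges it is at most $\theta$, so $i$ cannot be charged again. There are thus at most $mk\le T-1$ charges among the $T$ times. So $A$ becomes empty, and the sets $F_i$ partition the blocks.

**Step 2: the removed blocks move little.** For a retired objective, put $R_i=\sum_{j\in F_i}E_j(t_i)$. Write $i'\prec i$ if $i'$ retired before $i$ and $F_{i'}\cap S_i\ne\emptyset$. Each $E_j$ is nonincreasing, so (8) and (9) give

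$$
R_i\le\theta+K\sum_{i'\prec i}R_{i'} .
$$

Unrolling this recursion bounds $R_i$ by the sum of $\theta K^\ell$ over all sequences $i=i_0\succ i_1\succ\dots\succ i_\ell$, with $\ell\ge0$.

For such a sequence, choose $j_r\in S_{i_{r-1}}\cap F_{i_r}$. The objectives are distinct, and so are the blocks, because the sets $F_{i_r}$ are disjoint. Thus $i_0,j_1,i_1,\dots,j_\ell,i_\ell$ is a path in $G$, and $\ell\le D-1$. A path in a forest is determined by its endpoints, so there are at most $m$ sequences starting at $i$. We conclude that $R_i\le mK^{D-1}\theta$, and

$$
\eta\|\mathbf d^{T-1}\|^2=\sum_jE_j(T-1)\le\sum_iR_i\le m^2K^{D-1}\theta .
$$

Since $T$ is arbitrary, this proves (6).

**Step 3: summation.** Note that $\tau\ge1$. The bound $x^\ell e^{-x/c}\le(c\ell/e)^\ell$ gives

$$
(t+1)^{D-1}\le(6m\tau)^{D-1}e^{(t+1)/(16\tau)}.
$$

Also $(1-\eta\mu/4)^{\lfloor t/m\rfloor/2}\le e^{1/8}e^{-t/(8\tau)}$. Substituting these in (6) yields

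$$
\eta\|\mathbf d^t\|\le\sqrt2\,e^{3/16}\,m\,(18m\tau)^{D-1}\sqrt{\eta\Delta}\;e^{-t/(16\tau)} .
$$

We have $\sum_{s\ge0}e^{-s/(16\tau)}\le17\tau$ and $17\sqrt2\,e^{3/16}<30$. Hence the iterates converge and (7) holds. By continuity $\mathbf d(\mathbf w^\infty)=\mathbf 0$, so Lemma 1 gives Pareto optimality. The comparison with $\mathbf w^0$ follows from (3). $\square$

### A.2 Proof of Theorem 3

We use a discrete form of the usual comparison principle.

**Lemma 3.** *Let $z$ be a scalar block, and let $f$ be any objective that depends on it. Then*

$$
z^{t+1}\ge\min\{z^t,\ z^t-\eta\,\partial_zf(\mathbf w^t)\}.
$$

*If $z^t\ge\alpha$, and $\partial_zf\le0$ at the point obtained from $\mathbf w^t$ by setting $z=\alpha$, then $z^{t+1}\ge\alpha$.*

*Proof.* The min-norm element of an interval containing $g$ is at most $\max\{g,0\}$. This gives the first claim. The second follows because $z\mapsto z-\eta\,\partial_zf$ is nondecreasing when $\eta L\le1$. $\square$

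**The objectives.** Put

$$
a=4b,\qquad q=\frac1{208b},\qquad s_c=\frac32-\frac c{2b}\quad(0\le c\le b),\qquad r_c=as_c-1.
$$

For $1\le c\le b$, define $\phi_c$ by $\phi_c(0)=0$ and the following description of its derivative.

- On $(-\infty,0]$, we set $\phi_c'=0$.
- For each $\ell\in\mathbb Z$, the derivative rises linearly from $52q^{\ell+1}$ to $52q^\ell$ on $[q^\ell r_c,\ q^\ell(r_c+1)]$.
- Between these intervals, it is constant.

The intervals are disjoint because $r_c\ge3$. Thus $\phi_c'$ is nondecreasing and $52$-Lipschitz, and $\phi_c'(qs)=q\phi_c'(s)$.

On the edge from a parent variable $x$ to its $c$-th child $y$, use

$$
f(x,y)=\tfrac12(x^2+y^2)+\tfrac12(x-5y)^2+\phi_c(ax-y).
$$

This function is $1$-strongly convex, with smoothness constant at most $27+52(a^2+1)\le1000b^2$. Its partial derivatives are

$$
\partial_xf=2x-5y+a\phi_c'(ax-y),\qquad\partial_yf=26y-5x-\phi_c'(ax-y).
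$$

Every objective is uniquely minimized where its variables vanish, so $\mathbf 0$ is the only Pareto optimal point. Start all variables at $2$. Smoothness gives $\Delta\le4000b^2$.

**Waiting rules.** We have $\partial_xf(0,y)\le0$ for $y\ge0$, and $\partial_yf(x,0)\le0$ for $x\ge0$. By Lemma 3, all variables stay nonnegative.

For $\sigma=q^\ell$ with $\ell\ge0$, we claim that

$$
\partial_yf(x,2\sigma)\le0\ \text{ if }x\ge s_{c-1}\sigma,\qquad
\partial_xf(s_c\sigma,y)\le0\ \text{ if }y\ge\sigma. \tag{10}
$$

By scaling, it suffices to take $\sigma=1$. In the first case $ax-2\ge r_c+1$, so $\phi_c'\ge52$ and $\partial_yf\le-5x\le0$. In the second case $as_c-y\le r_c$, so $\partial_xf\le3-5+52aq=-1$.

For a vertex $v$, let $H_v(\alpha)=\inf\{t:x_v^t<\alpha\}$, which may be infinite. It is nonincreasing in $\alpha$. If $v$ is the $c$-th child of $u$, then Lemma 3 and (10) give

$$
H_v(2\sigma)\ge H_u(s_{c-1}\sigma),\qquad H_u(s_c\sigma)\ge H_v(\sigma). \tag{11}
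$$

**A speed limit.** Since $\partial_yf\le26y$ for $x\ge0$, every non-root vertex satisfies $x_v^{t+1}\ge(1-26\eta)x_v^t$. Passing from a value at least $2\sigma$ to a value below $\frac32\sigma$ therefore takes more than $1/(104\eta)$ steps. At time $H_v(2\sigma)-1$ the value is still at least $2\sigma$. As $\eta\le1/1000$, we have $1/(104\eta)-1\ge\omega:=1/(120\eta)$. Hence

$$
H_v(\tfrac32\sigma)\ge H_v(2\sigma)+\omega. \tag{12}
$$

**Proof of (a).** Let $n_u$ be the number of proper descendants of $u$. We prove by induction from the leaves that

$$
H_u(\sigma)\ge H_u(\tfrac32\sigma)+n_u\omega. \tag{13}
$$

This is clear for a leaf. If $v$ is the $c$-th child of $u$, then (11), the induction hypothesis and (12) give

$$
H_u(s_c\sigma)\ge H_v(\sigma)\ge H_v(2\sigma)+(n_v+1)\omega\ge H_u(s_{c-1}\sigma)+(n_v+1)\omega .
$$

Chaining these inequalities over the children proves (13), since $s_0=\frac32$ and $s_c\ge1$.

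The root $o$ has $m$ proper descendants, and $\frac32q<1$. So (13) implies $H_o(q^\ell)\ge(\ell+1)m\omega$ for all $\ell\ge0$. Taking $\ell=\lfloor t/(m\omega)\rfloor$ gives

$$
x_o^t\ge q^{t/(m\omega)}=(208b)^{-120\eta t/m}. \tag{14}
$$

**Proof of (b).** Let $o$ be the middle vertex of the path. On one half, use the construction above with $k$ edges and $b=1$. Lemma 3 is unaffected by additional objectives, so (14) holds with $k$ in place of $m$.

Call the variables on the other half $y_0=x_o,y_1,\dots,y_k$, and start them at $2$. Use the objectives

$$
\tfrac12(y_{r-1}^2+y_r^2)+\tfrac12(y_r-4y_{r-1})^2\qquad(1\le r\le k),
$$

which are $1$-strongly convex and $18$-smooth. The derivative in $y_r$ is $2y_r-4y_{r-1}$. Lemma 3 gives $H_{y_r}(\alpha)\ge H_{y_{r-1}}(\alpha/2)$ for $0<\alpha\le2$. Hence $H_{y_k}(\varepsilon)\ge H_o(2^{-k}\varepsilon)$. The claim follows from (14), since $120\log208<641$. $\square$

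### A.3 Proof of Theorem 4

Relabel the cycle so that objective $i$ meets blocks $i$ and $i+1$, for $i=1,\dots,k$ modulo $k$, where $k\ge2$. In each of these blocks, select coordinates $(u_j,z_j)\in\mathbb R\times\mathbb C$, identifying $\mathbb C$ with $\mathbb R^2$.

Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\operatorname{Re}\zeta=\eta/2$, so that $|1-\eta\zeta|=1$. Put $\beta=2-\zeta$. Let $\psi$ be convex, with $\psi'$ nonnegative and $1$-Lipschitz. Define

$$
f_i=\tfrac12\sum_{j\in S_i}\|\mathbf w_j\|^2+\tfrac12(u_i-2u_{i+1})^2+\tfrac12|z_i-\beta z_{i+1}|^2+\psi(u_i)\qquad(i\le k).
$$

For $i>k$, keep only the first term. Since the partition is full and $|\beta|\le3$, Assumption 1 holds with constants $1$ and $11$.

Consider a state in which $(u_j,z_j)=(u,z)$ for all $j\le k$, with $u\ge0$, and all other coordinates vanish. All derivatives in those other coordinates vanish too. On block $j\le k$, the gradient of $f_j$ is

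$$
\mathbf g=(\psi'(u),\ \zeta z).
$$

The gradient of $f_{j-1}$ on this block is $(3u,\ (1-\bar\beta(1-\beta))z)$. Every other objective in $I_j$ has gradient $(u,z)$. Since $|1-\bar\beta(1-\beta)|\le7$, each of these gradients $\mathbf g'$ satisfies

$$
\langle\mathbf g'-\mathbf g,\mathbf g\rangle\ge(u-\psi'(u))\,\psi'(u)-8|z|^2 . \tag{15}
$$

Whenever the right side is nonnegative, $\mathbf g$ is the min-norm element. The next state then has the same form, with

$$
u^+=u-\eta\psi'(u),\qquad z^+=(1-\eta\zeta)z .
$$

**Proof of (a).** Take $\psi'(u)=\min\{\max\{u,0\},1\}^p/p$, and start from $(u,z)=(1,0)$. All objectives are minimized at $\mathbf 0$. The right side of (15) stays nonnegative, and $u^{t+1}=u^t-\eta(u^t)^p/p$. So $u^t$ decreases to zero, and

$$
(u^{t+1})^{1-p}-(u^t)^{1-p}\to\eta(p-1)/p.
$$

This gives $u^t=\Theta(t^{-1/(p-1)})$.

**Proof of (b).** Take $\psi(u)=\gamma u$ with $\gamma=32\varepsilon^2\le\frac14$, and start from $(u,z)=(1,\varepsilon)$. While $u\ge\frac12$ and $|z|=\varepsilon$, the right side of (15) is at least $\gamma/4-8\varepsilon^2=0$. So for $t\le1/(2\eta\gamma)$ we have $u^t=1-t\eta\gamma$, $|z^t|=\varepsilon$ and $\|\mathbf d^t\|\ge\varepsilon$. Finally,

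$$
\Delta\le\tfrac k2(1+\varepsilon^2)+\tfrac12+2\varepsilon^2+\gamma+\tfrac12\gamma^2\le k\le n.\qquad\square
$$

### A.4 Proofs of Theorem 5 and Proposition 1

If $f_1\ge0$ meets block $B$, then (3) and Cauchy–Schwarz give

$$
\|\mathbf w_B^t-\mathbf w_B^0\|^2\le2\eta t\,f_1(\mathbf w^0). \tag{16}
$$

By (3), the iterates are bounded and $\mathbf d^t\to\mathbf 0$. Every accumulation point $\bar{\mathbf w}$ therefore satisfies $\mathbf d(\bar{\mathbf w})=\mathbf 0$ and $f_i(\bar{\mathbf w})\le f_i(\mathbf w^0)$ for all $i$.

*Proof of Theorem 5.* Suppose $V_1$ meets the connected block $B$ without containing it. Some other set, say $V_2$, contains variables $x\in B\cap V_1$ and $y\in B\setminus V_1$. Take all variables scalar, and define

$$
f_1=\tfrac12\sum_{v\in V_1}x_v^2,\qquad
f_2=\tfrac12\sum_{v\in V_2}x_v^2-x+\tfrac12,\qquad
f_i=\tfrac12\sum_{v\in V_i}(x_v+1)^2\quad(i\ge3).
$$

Start from $y=2\varepsilon$ and $x=1-\sqrt{1-4\varepsilon^2}\le4\varepsilon^2$, with all other variables zero. Then $f_1(\mathbf w^0)\le8\varepsilon^4$, $f_2(\mathbf w^0)=\frac12$ and $\Delta\le2n$.

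Suppose an accumulation point satisfies $\|\bar{\mathbf w}_B-\mathbf w_B^0\|<2\varepsilon$. Then $\bar y>0$, and all its coordinates in $B$ exceed $-1$. The bound $f_2(\bar{\mathbf w})\le\frac12$ gives $(\bar x-1)^2+\bar y^2\le1$, so $\bar x>0$.

Consider a convex combination $\sum_{i\in I_B}\lambda_i\nabla_Bf_i(\bar{\mathbf w})=\mathbf 0$. Its $y$-coordinate forces $\lambda_2=0$, and its $x$-coordinate then forces $\lambda_1=0$. The remaining gradients are nonzero and coordinatewise nonnegative, which is a contradiction.

So block $B$ must move by at least $\varepsilon$ before the run is within $\varepsilon$ of $\bar{\mathbf w}$. By (16), this requires $\varepsilon^2\le16\eta t\varepsilon^4$. $\square$

*Proof of Proposition 1.* Set $x_m^0=2\varepsilon$ and, for $k=m,\dots,2$,

$$
x_{k-1}^0=1-\sqrt{1-(x_k^0)^2}\le(x_k^0)^2.
$$

Then $f_k(\mathbf w^0)=\frac12$ for $k\ge2$, and $2f_1(\mathbf w^0)\le(2\varepsilon)^{2^m}$. Every Pareto optimal point has $x_m=0$, since only $f_m$ depends on $x_m$. By (16), coming within $\varepsilon$ of the Pareto set requires $\varepsilon^2\le\eta t(2\varepsilon)^{2^m}$. This is the stated bound.

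It remains to show that every accumulation point is Pareto optimal. Such a point satisfies $|\bar x_1|\le1$ and

$$
(\bar x_{k-1}-1)^2+\bar x_k^2\le1\qquad(2\le k\le m). \tag{17}
$$

In particular, $\bar x_k\in[0,1]$ for $k<m$. Take a vanishing convex combination of the gradients, and let $r$ be the largest index with positive weight. Its $r$-th coordinate gives $\bar x_r=0$. Then (17) gives $\bar x_r=\dots=\bar x_m=0$.

For $k<m$, the two derivatives in $x_k$ are $\bar x_k\ge0$ and $\bar x_k-1\le0$. The only derivative in $x_m$ is zero. So all directions vanish for the partition into single variables. That partition is full and acyclic, and Lemma 1 gives Pareto optimality. $\square$
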